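\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\LOCC}{\mathrm{LOCC}}
\newcommand{\pair}{\mathrm{pair}}
\newcommand{\perr}{p_{\mathrm{err}}}
\newcommand{\kb}[1]{|#1\rangle\!\langle#1|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
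\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{\textbf{Product sources whose symmetric distinguishability\\ is almost entirely nonlocal}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quantum information sources that emit one of $k$ product states of two distant laboratories. With unrestricted measurements on many copies, the optimal error exponent for identifying the state is the smallest pairwise quantum Chernoff divergence. We prove that this reduction to pairs fails under locality constraints, by an unbounded factor. For every $k\ge16$ we construct $k$ full-rank product states, in large finite dimensions, with the following property. Every pair can be distinguished by one laboratory alone with exponent at least $\xi_\pair>0$, yet separable measurements identify the state with exponent at most $Ck^{-c}\,\xi_\pair$. Here $C,c>0$ are absolute constants, and the measurements may act jointly on all copies within each laboratory. The loss is never worse than polynomial, because on product sources local operations and classical communication (LOCC) always achieve a fraction $1/(2k-2)$ of the unrestricted exponent. It follows that the resource theory of symmetric distinguishability, which is asymptotically reversible in one laboratory, is irreversible under LOCC and under separable operations. For our sources, the efficiency of a round trip through a classical source tends to zero as $k$ grows. We also give an explicit source of $400$ product states in dimension $20\times20$ for which separable measurements miss the unrestricted exponent.
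\end{abstract}

\tableofcontents

\section{Introduction}

The asymptotic theory of symmetric hypothesis testing rests on a reduction to pairs. For two quantum states, the minimum error probability on $n$ copies decays with an exponent equal to their Chernoff divergence \cite{ACM07,NS09}. For $k$ states, the exponent is the smallest of the pairwise Chernoff divergences. This was conjectured by Nussbaum and Szko\l{}a \cite{NS11} and proved by Li \cite{Li16}; see \cite{AM14} for earlier bounds and \cite{CL26} for one-shot refinements. Thus a large set of hypotheses is, at the level of exponents, no harder than its hardest pair.

Salzmann, Datta, Gour, Wang, and Wilde \cite{SDGWW21} turned the binary case into a resource theory of symmetric distinguishability. They showed that it is asymptotically reversible, with conversion rates given by ratios of Chernoff divergences, and asked whether the same holds for more than two hypotheses. In a single laboratory it does, as a short consequence of Li's theorem (Section~\ref{sec:asymp}). An optimal conversion reads the label of the source and then prepares the target.

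This protocol suggests a harder question. Does reversibility survive when the source is shared by distant laboratories? Product sources are the natural test. They can be prepared from the label by classical communication, and they contain no correlations in which the label could be hidden. The question is therefore whether their label can be \emph{read} locally with the multiple Chernoff exponent, or at least with a fixed fraction of it. We show that it cannot.

For correlated states, large gaps between local and unrestricted exponents are known already for two hypotheses \cite{MW09,CWY20}. For two product states, local measurements lose at most a factor of two. Calsamiglia et al.\ \cite{CVMB10} gave numerical evidence of such a bounded gap when every copy is held by a different party. Orthogonal product states can fail to be locally distinguishable from one copy \cite{BDF99}, but this effect disappears with finitely many copies. Li, Wang, and Zheng \cite{LWZ26} recently constructed bases whose copy complexity under collective separable measurements diverges as the number of parties grows. To our knowledge, no product source of two laboratories was previously known for which the separable exponent is smaller than the unrestricted one.

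\subsection{Overview of the construction}

Every measurement must produce some outcome on every vector $u^{\otimes n}$, whether or not $u$ is one of the hypotheses. Suppose that $u$ is the center of an analytic disc of vectors, and that part of the boundary of this disc is covered by the hypotheses. Subharmonicity then shows that an effect which responds to $u^{\otimes n}$ also responds to the hypotheses, in geometric mean. This is related to the geometric-mean witnesses that Mosonyi, Szil\'agyi, and Weiner \cite{MSW22} used in composite hypothesis testing.

For a product effect we can apply this argument in each laboratory separately, with the hypotheses arranged along the two boundaries in unrelated orders. An entangled effect is not constrained in this way. It remains to find discs for which the argument is strong although almost all pairs of hypotheses are very well separated. This is a problem about polynomials on the bidisc, and we solve it with an explicit plurisuperharmonic function. The pairs that remain close in one laboratory are then separated in the other.

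\subsection{Main results}

All sources below have finitely many labels, a uniform prior, and finite-dimensional states.
\begin{itemize}
\item For every $k\ge16$ there is a product source with $k$ labels whose separable exponent is at most $Ck^{-c}$ times an exponent that one laboratory achieves on each pair (Theorem~\ref{thm:main}). Hence neither the multiple Chernoff bound nor the reduction to pairs holds for LOCC or separable measurements, even up to a constant factor.
\item On every product source, LOCC achieves a fraction $1/(2k-2)$ of the unrestricted exponent (Proposition~\ref{prop:lower}). The worst-case fraction thus lies between two inverse powers of $k$.
\item An explicit family of product sources has a separable exponent of at most $\frac12+o(1)$ times the unrestricted one, with a strict gap already for $k=400$ (Proposition~\ref{prop:example}).
\item Converting a source from Theorem~\ref{thm:main}, with $k$ large, to a classical source and back returns at most a fraction $Ck^{-c}$ of the copies, under LOCC and under separable operations (Corollary~\ref{cor:irrev}).
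\end{itemize}
Our value of $c$ is extremely small, and we give no bound on the local dimensions in Theorem~\ref{thm:main}. Its content is the order of growth of the gap.

Section~\ref{sec:exponents} defines the exponents and states the main theorem. Section~\ref{sec:converse} proves the converse bound, and Section~\ref{sec:example} applies it to the explicit example. Section~\ref{sec:kernel} solves the problem on the bidisc, and Section~\ref{sec:proof} builds the sources. Section~\ref{sec:asymp} treats conversions between sources. An approximation lemma is proved in the appendix.

\section{Error exponents of distributed sources}\label{sec:exponents}

Logarithms are natural, and inner products are antilinear in the first argument. We write $\D$ for the open unit disc and $\T$ for the unit circle, which carries normalized arc length.

A \emph{source} is a family $\rho=(\rho_x)_{x\in\cX}$ of $k=|\cX|\ge2$ states of a system $AB$. Its $n$-fold repetition is the classical--quantum state
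\begin{equation}
\rho^{(n)}\coloneqq\frac1k\sum_{x\in\cX}\kb{x}\otimes\rho_x^{\otimes n}.
\end{equation}
It is a \emph{product source} if $\rho_x=\rho^A_x\otimes\rho^B_x$ for all $x$. A measurement on $A^nB^n$ is \emph{separable} (SEP) if each effect is a finite sum of operators $E\otimes E'$, with $E\ge0$ on $A^n$ and $E'\ge0$ on $B^n$. This class contains all LOCC measurements and their limits. For a class $\cC$ of measurements, define
\begin{equation}
\perr^{\cC}(\rho^{(n)})\coloneqq\inf_{\{\Lambda_x\}\in\cC}\frac1k\sum_x\Tr[(I-\Lambda_x)\rho_x^{\otimes n}],
\qquad
\xi_{\cC}(\rho)\coloneqq\liminf_{n\to\infty}-\frac1n\log\perr^{\cC}(\rho^{(n)}).
\end{equation}
We omit $\cC$ when all measurements are allowed. Li's theorem \cite{Li16} states that in this case the limit exists and equals
\begin{equation}\label{eq:Li}
\xi(\rho)=\min_{x\ne y}\ \sup_{0<s<1}\left(-\log\Tr[\rho_x^s\rho_y^{1-s}]\right).
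\end{equation}

Let $F(\sigma,\tau)\coloneqq\|\sqrt\sigma\sqrt\tau\|_1$ be the root fidelity. For any two states there is a measurement whose outcome distributions have the same root fidelity as the states \cite{FC95}. Repeat it on $n$ copies and apply the likelihood-ratio test. Both error probabilities are then at most $F(\sigma,\tau)^n$.

\begin{definition}
For a product source $\rho$, let
\begin{equation}
\xi_\pair(\rho)\coloneqq\min_{x\ne y}\ \max\left\{-\log F(\rho_x^A,\rho_y^A),\,-\log F(\rho_x^B,\rho_y^B)\right\}.
\end{equation}
\end{definition}

Every pair of labels can therefore be distinguished with exponent at least $\xi_\pair(\rho)$ by one of the laboratories, using a fixed single-copy measurement. Since $\Tr[\sqrt\sigma\sqrt\tau]\le F(\sigma,\tau)$, we have $\xi_\pair(\rho)\le\xi(\rho)$.

\begin{theorem}[Polynomial loss under separable measurements]\label{thm:main}
There are absolute constants $C,c>0$ such that, for every $k\ge16$, some product source $\rho$ with $k$ labels and full-rank states satisfies $0<\xi_\pair(\rho)\le\xi(\rho)<\infty$ and
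\begin{equation}
\xi_\LOCC(\rho)\le\xi_\SEP(\rho)\le Ck^{-c}\,\xi_\pair(\rho).
\end{equation}
One may take $C=700$ and $c=10^{-10}$.
\end{theorem}

The proof is given in Section~\ref{sec:proof}. The following elementary bound shows that the loss cannot be superpolynomial.

\begin{proposition}\label{prop:lower}
Every product source with $k$ labels satisfies $\xi_\LOCC(\rho)\ge\xi(\rho)/(2k-2)$.
\end{proposition}

\begin{proof}
Write $\sqrt\sigma\sqrt\tau=\sigma^{(1-s)/2}(\sigma^{s/2}\tau^{(1-s)/2})\tau^{s/2}$. H\"older's inequality gives $F(\sigma,\tau)^2\le\Tr[\sigma^s\tau^{1-s}]$, so that $F(\rho_x,\rho_y)\le e^{-\xi(\rho)/2}$ for $x\ne y$. For product states, the fidelity is attained by a product measurement. Run a knockout tournament of $k-1$ pairwise tests, each on $\lfloor n/(k-1)\rfloor$ fresh copies. The true label is eliminated with probability at most $(k-1)e^{-\lfloor n/(k-1)\rfloor\xi(\rho)/2}$.
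\end{proof}

\section{A converse bound for separable measurements}\label{sec:converse}

\begin{definition}[Centered families]\label{def:centered}
Let $p\in(0,1]$ and $\lambda\ge0$. A family of states $\tau_1,\dots,\tau_{k_0}$ of one laboratory is \emph{$(p,\lambda)$-centered} if there are a unit vector $u$ and, for every $n$, an operator $\omega_n\ge0$ with $\Tr\omega_n\le1$, such that all $E\ge0$ satisfy
\begin{equation}\label{eq:centered}
\langle u^{\otimes n}|E|u^{\otimes n}\rangle\le e^{n\lambda}\,\Tr[E\omega_n]^{1-p}\prod_{j=1}^{k_0}\Tr[E\tau_j^{\otimes n}]^{p/k_0}.
\end{equation}
For $p=1$, the factor containing $\omega_n$ is omitted.
\end{definition}

This property does not depend on the order in which the states are listed.

\begin{lemma}\label{lem:converse}
Let $\rho$ be a product source and let $\cX_0\subseteq\cX$ have $k_0\ge2$ elements. If $(\rho^A_x)_{x\in\cX_0}$ and $(\rho^B_x)_{x\in\cX_0}$ are both $(p,\lambda)$-centered, then
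\begin{equation}
\xi_\SEP(\rho)\le\frac{k_0}{k_0-1}\cdot\frac{2\lambda}{p}.
\end{equation}
\end{lemma}

\begin{proof}
Put $u=u^A\otimes u^B$ and $\omega_n=\omega_n^A\otimes\omega_n^B$. Multiplying the two inequalities \eqref{eq:centered} gives
\begin{equation}\label{eq:sepholder}
\langle u^{\otimes n}|\Lambda|u^{\otimes n}\rangle\le e^{2n\lambda}\,\Tr[\Lambda\omega_n]^{1-p}\prod_{x\in\cX_0}\Tr[\Lambda\rho_x^{\otimes n}]^{p/k_0}
\end{equation}
for $\Lambda=E\otimes E'$. The exponents on the right sum to one, so H\"older's inequality extends \eqref{eq:sepholder} to sums of such operators.

Consider a separable measurement with average error probability $e_n$. Some effect $\Lambda_y$ makes the left-hand side of \eqref{eq:sepholder} at least $1/k$. All traces on the right are at most one, and $\Tr[\Lambda_y\rho_x^{\otimes n}]\le ke_n$ for $x\ne y$. Hence $1/k\le e^{2n\lambda}(ke_n)^{p(k_0-1)/k_0}$, and the claim follows.
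\end{proof}

We verify \eqref{eq:centered} with two facts. Let $\gamma(\zeta)$ be a vector-valued polynomial and let $E\ge0$. First,
\begin{equation}\label{eq:phi}
\phi(\zeta)\coloneqq\log\langle\gamma(\zeta)^{\otimes n}|E|\gamma(\zeta)^{\otimes n}\rangle
\end{equation}
is subharmonic or identically $-\infty$, being the logarithm of the squared norm of a holomorphic map. Second, $\kb{\gamma}\le\langle\gamma|\tau^{-1}|\gamma\rangle\,\tau$ whenever $\gamma$ lies in the support of $\tau\ge0$, with the inverse taken on the support. For $\gamma(\zeta)$ in this support, it follows that
\begin{equation}\label{eq:domination}
\phi(\zeta)\le\log\Tr[E\tau^{\otimes n}]+n\log\langle\gamma(\zeta)|\tau^{-1}|\gamma(\zeta)\rangle.
\end{equation}

\section{An example}\label{sec:example}

The following example shows the mechanism in its simplest form. It is not used in the proof of Theorem~\ref{thm:main}. Let $d\ge5$, let $(e_a)_{a\in\mathbb Z_d}$ be an orthonormal basis of $\C^d$, and let $u=d^{-1/2}\sum_ae_a$. The complex lines
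\begin{equation}
\gamma_a(\zeta)\coloneqq d^{-1/2}u+\zeta\,(e_a-d^{-1/2}u)
\end{equation}
meet at $\zeta=0$, and
\begin{equation}\label{eq:lines}
\langle\gamma_a(\zeta)|\gamma_{a'}(\eta)\rangle=\bar\zeta\eta\,\delta_{aa'}+\frac{1-\bar\zeta\eta}{d}.
\end{equation}
For $a,b\in\mathbb Z_d$, define unit vectors $f_{ab}\coloneqq\gamma_a(e^{2\pi ib/d})$ and states
\begin{equation}\label{eq:example}
\tau_{ab}\coloneqq(1-d^{-7})\kb{f_{ab}}+d^{-8}I,\qquad\rho_{ab}\coloneqq\tau_{ab}\otimes\tau_{ba}.
\end{equation}

\begin{proposition}\label{prop:example}
The product source \eqref{eq:example}, which has $d^2$ labels, satisfies
\begin{equation}
\xi(\rho)\ge4\log d-\log17,\qquad
\xi_\SEP(\rho)\le\frac{2d^2}{d^2-1}\left[\Big(1+\frac8d\Big)\log d+\frac5{d^2}\right].
\end{equation}
In particular, $\xi_\SEP(\rho)<8.44$ and $\xi(\rho)>9.14$ for $d=20$.
\end{proposition}

\begin{proof}
Since $\sqrt{\tau_{ab}}\le\kb{f_{ab}}+d^{-4}I$, we have $\Tr[\sqrt{\tau_{ab}}\sqrt{\tau_{a'b'}}]\le|\langle f_{ab}|f_{a'b'}\rangle|^2+3d^{-4}$. If two labels agree in exactly one coordinate, then by \eqref{eq:lines} their vectors are orthogonal in one laboratory. If they differ in both, then the overlaps in both laboratories are at most $2/d$. In either case,
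\[
\Tr[\sqrt{\rho_{ab}}\sqrt{\rho_{a'b'}}]\le\max\{3d^{-4},(4d^{-2}+3d^{-4})^2\}\le17d^{-4}.
\]
The first bound now follows from \eqref{eq:Li}.

Fix $E\ge0$, let $\phi_a$ be the function \eqref{eq:phi} for $\gamma_a$, and put $\Phi(w)=d^{-2}\sum_a\sum_{\zeta^d=w}\phi_a(\zeta)$, counting roots with multiplicity. We may assume that $\Phi(0)>-\infty$. Then $\Phi$ is subharmonic on $\C$ and is at most $(2n/d)\log|w|+O(1)$ at infinity. Apply the maximum principle to $\Phi(w)-(2n/d)\log(d^4|w-1|)$ on the region $|w-1|\ge d^{-4}$. This gives
\[
\log\langle u^{\otimes n}|E|u^{\otimes n}\rangle-n\log d=\Phi(0)\le\max_{|w-1|=d^{-4}}\Phi(w)+\frac{8n}{d}\log d.
\]
For $|w-1|=d^{-4}$, the roots of $\zeta^d=w$ can be indexed so that $|\zeta_b-e^{2\pi ib/d}|\le2d^{-5}$. Decomposing $\gamma_a(\zeta_b)$ along $f_{ab}$ and its orthogonal complement, we find
\[
\langle\gamma_a(\zeta_b)|\tau_{ab}^{-1}|\gamma_a(\zeta_b)\rangle\le\frac{(1+2d^{-5})^2}{1-d^{-7}}+4d^{-2}\le1+5d^{-2}.
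\]
By \eqref{eq:domination}, the family $(\tau_{ab})$ is $(1,\lambda)$-centered with $\lambda=(1+8/d)\log d+5/d^2$. Lemma~\ref{lem:converse} gives the second bound.
\end{proof}

\section{A kernel that separates almost all pairs}\label{sec:kernel}

To obtain an unbounded gap, we replace the kernel $(1-\bar\zeta\eta)/d$ in \eqref{eq:lines} by the one in the next proposition. The hypotheses will now occupy only a small fraction $p$ of the circle. We call a polynomial $K(w,\eta)=\sum_{i,j}K_{ij}w^i\eta^j$ \emph{Hermitian} if $K_{ji}=\overline{K_{ij}}$. Throughout, we fix
\begin{equation}
c_0\coloneqq1/3000,\qquad\eps\coloneqq c_0/400,\qquad c_1\coloneqq c_0\eps-200\eps^2=c_0^2/800.
\end{equation}

\begin{proposition}\label{prop:kernel}
For every integer $M\ge1$ there are numbers $p\in(0,1)$ and $H_0,H>0$, disjoint sets $Z_v\subset\T$ of measure $2^{-M}p$ indexed by $v\in\{0,1\}^M$, and a Hermitian polynomial $K$ such that:
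\begin{enumerate}
\item $|K|\le1$ on the closed bidisc, and $K(0,0)=e^{-H_0}$;
\item $|K(\bar\zeta,\eta)|\le e^{-H}$ for $\zeta\in Z_v$ and $\eta\in Z_{v'}$, whenever $v$ and $v'$ agree in at least $M/4$ coordinates;
\item $H_0\le80\,e^{-c_1M}pH$.
\end{enumerate}
\end{proposition}

We refer to $v$ as a \emph{type}. Here is the idea behind the proof. Planar Brownian motion in a wide vertical strip, started near the left edge, reaches the right edge with a small probability of order $p$. Two coupled motions can both do so with comparable probability, but only if they follow nearly the same path. The type records the signs of the vertical displacements in $M$ successive parts of the strip. The complex conjugation in $K(\bar\zeta,\eta)$ reflects one of the two paths. So the only pairs on which it is expensive to make $K$ small are those of nearly opposite types.

\subsection{A superharmonic function}

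We express this idea through an explicit function, in the manner of Burkholder's method for martingale inequalities \cite{Bur84}. Let $T$ be large, depending on $M$, and set
\begin{equation}
L\coloneqq2MT,\qquad\delta\coloneqq100\eps^2/T,\qquad J\coloneqq[1/2,e^L].
\end{equation}
For $m=1,\dots,M$, define
\begin{equation}
\chi_m(\ell)\coloneqq\max\{0,\,1-|\ell/T-(2m-1)|\},\qquad g_m(h)\coloneqq\frac{\chi_m(\log h)}{h\sqrt T}.
\end{equation}
The tent functions $\chi_m$ are nonzero on disjoint intervals, and $g=(g_1,\dots,g_M)$ is Lipschitz on $J$. Let $\varphi(t)\coloneqq t^2/(1+t^2)$, so that $0\le\varphi\le1$, $|\varphi'|\le1$, and $\varphi''\le2$. For $h,h'\in J$ and $s,s'\in\mathbb R^M$, put
\begin{equation}\label{eq:U}
U\coloneqq U_0+h^{1-\delta}+h'^{\,1-\delta},\qquad
U_0\coloneqq(hh')^{(1-\delta)/2}\exp\Big(\eps\sum_m\varphi(s_m-s_m')\Big).
\end{equation}
For $a,a'\in\C$ and $b,b'\in\C^M$, let $\cL U$ be the Laplacian at $t=0$ of the function
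\begin{equation}
\C\ni t\mapsto U\big(h+\re(ta),\,h'+\re(ta'),\,s+\im(tb),\,s'+\im(tb')\big).
\end{equation}
This is a Hermitian form in $(a,a',b,b')$. It gives the Laplacian of $U$ along any holomorphic curve with these derivatives, when $h,h'$ are the real parts and $s,s'$ the imaginary parts of the respective components.

\begin{lemma}\label{lem:bellman}
For all sufficiently large $T$ there is a constant $C_U$, depending only on $M$ and $T$, such that on $J^2\times\mathbb R^{2M}$
\begin{equation}
\cL U\le C_U\left(\|b-g(h)a\|^2+\|b'-g(h')a'\|^2\right).
\end{equation}
\end{lemma}

\begin{proof}
The coefficients of $\cL U$ are bounded. By Young's inequality, it suffices to show that $\cL U\le-c'(|a|^2+|a'|^2)$ for a constant $c'>0$ whenever $b=g(h)a$ and $b'=g(h')a'$. Assume these relations, let $T\ge192$, and set
\[
\alpha=a/h,\qquad\alpha'=a'/h',\qquad\beta=(\alpha+\alpha')/2,\qquad\theta=\alpha-\alpha'.
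\]
Abbreviate $x_m=\chi_m(\log h)$ and $x_m'=\chi_m(\log h')$, and put
\[
\mu=\sum_m|x_m-x_m'|,\qquad d_m=x_m\alpha-x_m'\alpha'=(x_m-x_m')\beta+\tfrac12(x_m+x_m')\theta.
\]
Then $\mu\le\min\{2,|\log(h/h')|/T\}$ and $\sum_m|d_m|\le\mu|\beta|+|\theta|$.

We represent the gradient of a real function of $t$ by the complex number $2\partial/\partial t$. The function $\frac12\log(hh')$ has gradient $\beta$ and Laplacian $-|\beta|^2-|\theta|^2/4$. The function $s_m-s_m'$ is harmonic with gradient $-id_m/\sqrt T$. Therefore
\begin{align*}
\nabla\log U_0&=(1-\delta)\beta-\frac{i\eps}{\sqrt T}(n_1\beta+n_2\theta),\\
\Delta\log U_0&\le-(1-\delta)\Big(|\beta|^2+\frac{|\theta|^2}4\Big)+\frac{2\eps}T(\mu|\beta|+|\theta|)^2,
\end{align*}
where $n_1,n_2$ are real, $|n_1|\le\mu$, and $|n_2|\le1$. Because $n_1$ is real, $\re(\bar\beta\cdot in_1\beta)=0$. Using $\cL U_0/U_0=\Delta\log U_0+|\nabla\log U_0|^2$ and $\delta\le1/2$, we obtain
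\begin{align}
\frac{\cL U_0}{U_0}&\le-\frac{50\eps^2}T|\beta|^2-\frac{|\theta|^2}8+\frac{2\eps}{\sqrt T}|\beta||\theta|+\frac{3\eps}T(\mu|\beta|+|\theta|)^2\notag\\
&\le-\frac{|\theta|^2}{16}+\frac{6\eps\mu^2-18\eps^2}{T}|\beta|^2.\label{eq:LU0}
\end{align}
In the second step we used $2\eps T^{-1/2}|\beta||\theta|\le|\theta|^2/32+32\eps^2|\beta|^2/T$ and $6\eps/T\le1/32$. Moreover,
\begin{equation}\label{eq:Lh}
\cL\big(h^{1-\delta}+h'^{\,1-\delta}\big)\le-\frac{50\eps^2}T\left(h^{1-\delta}|\alpha|^2+h'^{\,1-\delta}|\alpha'|^2\right).
\end{equation}
If $\mu^2\le\eps$, then $\cL U_0\le0$ by \eqref{eq:LU0}, and \eqref{eq:Lh} gives the claim.

Otherwise $|\log(h/h')|>\sqrt\eps\,T$, and by symmetry we may take $h>h'$. Since $\mu\le2$ and $|\beta|^2\le2|\alpha|^2+|\theta|^2/2$, inequality \eqref{eq:LU0} yields
\[
\cL U_0\le\frac{48\eps}TU_0|\alpha|^2\le\frac{48\eps}T\,e^{\eps M-\sqrt\eps\,T/4}\,h^{1-\delta}|\alpha|^2.
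\]
For large $T$ the exponential is at most $\eps/2$. The last term is then smaller than half of the corresponding negative term in \eqref{eq:Lh}, and the claim follows again.
\end{proof}

\subsection{A Brownian model and its approximation by discs}

Let $W$ be a complex Brownian motion started at $1$, whose real and imaginary parts are independent standard Brownian motions. Let $\tau$ be the first time at which $\re W$ reaches an endpoint of $J$, and define the It\^o integral
\begin{equation}
V\coloneqq\int_0^\tau g(\re W_t)\,dW_t\in\C^M.
\end{equation}
For a type $v$, let $O_v$ be the set of $(z_0,z)\in\C\times\C^M$ such that $\re z_0>e^L/2$, $(-1)^{v_m}\im z_m>0$ for all $m$, and $|\im z_m|>1/40$ for at least $19M/20$ indices $m$. These sets are open and disjoint.

\begin{lemma}\label{lem:law}
For all sufficiently large $T$ and every type $v$, we have $\Pr[(W_\tau,V)\in O_v]\ge2^{-M}e^{-L}/4$.
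\end{lemma}

\begin{proof}
The event $\mathcal S=\{\re W_\tau=e^L\}$ has probability $\frac12/(e^L-\frac12)\ge e^{-L}/2$. Given the path of $\re W$, the variables $\im V_m$ are centered Gaussians with variances $\sigma_m^2=\int_0^\tau g_m(\re W_t)^2dt$. They are independent, because $g_mg_{m'}=0$ for $m\ne m'$. On $\mathcal S$ all the variances are positive.

Consider the probability measure $\mathbb Q$ with density $\re W_\tau$. It satisfies $\mathbb Q[\mathcal S]\ge1/2$, and $\mathbb Q[\,\cdot\,|\mathcal S]=\Pr[\,\cdot\,|\mathcal S]$. By Girsanov's theorem, under $\mathbb Q$ and in the clock $r=\int dt/(\re W_t)^2$, the process $\log\re W$ is a Brownian motion $\ell_r$ with drift $1/2$, stopped on leaving $[-\log2,L]$. For the unstopped process, $\ell_{Tr}/T\to r/2$ locally uniformly in probability as $T\to\infty$, and the hitting time of $L$ divided by $T$ tends to $4M$. Conditionally on $\mathcal S$, it follows that
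\[
\sigma_m^2=\frac1T\int\chi_m(\ell_r)^2dr\ \longrightarrow\ \int_0^{4M}\max\{0,1-|r/2-(2m-1)|\}^2dr=\frac43
\]
in probability. So $\Pr[\min_m\sigma_m\ge1\,|\,\mathcal S]\to1$.

A centered Gaussian of variance at least one has modulus at most $1/40$ with probability at most $1/50$. By Markov's inequality, this happens for more than $M/20$ indices with probability at most $2/5$. Hence $\bigcup_vO_v$ has probability at least $e^{-L}/4$ for large $T$. All $O_v$ have the same probability, by the symmetry of the Gaussians.
\end{proof}

The next lemma replaces Brownian paths by boundary points of a disc. Approximating analytic martingales by discs goes back to Bu and Schachermayer \cite{BS92}. We also need to retain the relation $dV=g(\re W)\,dW$, so we give a proof in Appendix~\ref{app:disc}.

\begin{lemma}\label{lem:disc}
There is a sequence of polynomial maps $(P_0,P):\C\to\C\times\C^M$, with $(P_0,P)(0)=(1,0)$ and $\re P_0(\overline\D)\subset J$, along which the distribution of $(P_0,P)$ on $\T$ converges weakly to that of $(W_\tau,V)$ and
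\begin{equation}
\cE(P_0,P)\coloneqq\frac2\pi\int_\D\|P'-g(\re P_0)P_0'\|^2\log\frac1{|\zeta|}\,dA(\zeta)\longrightarrow0.
\end{equation}
Here $dA$ is area measure and the primes denote derivatives.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:kernel} --- Construction of the kernel}

\begin{proof}
Fix $T$ so that Lemmas~\ref{lem:bellman} and~\ref{lem:law} hold, and let $p\coloneqq e^{-L}/8$. The sets $O_v$ are open. By Lemmas~\ref{lem:law} and~\ref{lem:disc}, we can therefore choose $(P_0,P)$ so that $C_U\cE(P_0,P)\le1$ and the preimage in $\T$ of each $O_v$ has measure at least $2^{-M}p$. Let $Z_v$ be a subset of this preimage with measure exactly $2^{-M}p$.

Let $G\ge0$ solve $\Delta G=-\|P'-g(\re P_0)P_0'\|^2$ in $\D$ with $G=0$ on $\T$. The right-hand side is Lipschitz, so $G$ is $C^2$ in $\D$ and continuous on $\overline\D$. Also $G(0)=\cE(P_0,P)/4$. On the closed bidisc, define
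\begin{equation}
\Psi(w,\eta)\coloneqq U\big(\re P_0(\bar w),\,\re P_0(\eta),\,-\im P(\bar w),\,\im P(\eta)\big)+C_UG(\bar w)+C_UG(\eta).
\end{equation}
The first and third arguments of $U$ are the real part of $\overline{P_0(\bar w)}$ and the imaginary part of $\overline{P(\bar w)}$, and these two maps are holomorphic in $w$. Since $g$ is real, Lemma~\ref{lem:bellman} shows that the Laplacian of the first term along any complex line is compensated by the terms containing $G$. Thus $\Psi$ is continuous, nonnegative, and plurisuperharmonic in $\D^2$, and $\Psi(0,0)\le4$.

Let $\zeta\in Z_v$ and $\eta\in Z_{v'}$, where $v$ and $v'$ agree in at least $M/4$ coordinates. For at least $M/4-2M/20=3M/20$ indices $m$, the numbers $\im P_m(\zeta)$ and $\im P_m(\eta)$ have the same sign and modulus greater than $1/40$. Since $\varphi(1/20)=1/401$, the sum in \eqref{eq:U} is at least $c_0M$ at the point $(\bar\zeta,\eta)$. Using $\delta L=200\eps^2M$, we get
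\begin{equation}\label{eq:Psilarge}
\Psi(\bar\zeta,\eta)\ge(e^L/2)^{1-\delta}e^{\eps c_0M}\ge\tfrac12e^{L+c_1M}.
\end{equation}

We pass from $\Psi$ to a polynomial by the standard argument of \cite{Dem92}. The Ohsawa--Takegoshi theorem \cite{OT87}, in the case of extension from a point, provides a constant $C_{\mathrm{OT}}$ with the following property. For every plurisubharmonic $\psi$ on $\D^2$ there is a holomorphic $f_1$ with $f_1(0)=e^{\psi(0)}$ and $\int_{\D^2}|f_1|^2e^{-2\psi}\le C_{\mathrm{OT}}$. We apply this with $\psi=-\nu\Psi$, where $\nu>0$.

By uniform continuity, there is $r<1$ such that $\Psi\ge\Psi(z)-1/4$ on the polydisc with center $rz$ and radius $1-r$, for every $z\in\overline\D^2$. The mean value inequality gives $|f_1(rz)|\le C_re^{-\nu(\Psi(z)-1/4)}$, with $C_r$ independent of $\nu$. Choose $\nu$ so that $C_r\le e^{\nu/4}$. A sufficiently long Taylor polynomial $f$ of $z\mapsto e^{-\nu}f_1(rz)$ then satisfies
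\[
|f|\le e^{-\nu\Psi}\ \text{ on }\overline\D^2,\qquad|f(0,0)|\ge e^{-5\nu}.
\]
The polynomial $f(w,\eta)\overline{f(\bar\eta,\bar w)}$ is Hermitian. Let $K$ be its multiple, by a factor in $(0,1]$, with $K(0,0)=e^{-10\nu}$. Property~1 holds with $H_0=10\nu$. Inequality \eqref{eq:Psilarge} applies to both $(\bar\zeta,\eta)$ and $(\bar\eta,\zeta)$, so property~2 holds with $H=\nu e^{L+c_1M}$. Finally, $pH=\nu e^{c_1M}/8$, which is property~3.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} --- Polynomial loss under separable measurements}\label{sec:proof}

Let $M\ge2$ be the largest even integer with $k_0\coloneqq4^M\le k$. Take the objects given by Proposition~\ref{prop:kernel}, and let $N$ be a large integer. Write
\[
K(w,\eta)^N=\sum_{i,j=0}^dQ_{ij}w^i\eta^j,\qquad q\coloneqq Q_{00}=e^{-NH_0},
\]
where $1\le d=O(N)$. Implied constants in this section do not depend on $N$. Cauchy's estimates give $|Q_{ij}|\le1$.

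\subsection{The states of one laboratory}

We construct $S\coloneqq2^M$ discs $\gamma_b$, indexed by $b\in\{0,1\}^M$, that have a common center. Distinct discs will have inner products proportional to $K^N$.

The Hermitian $d\times d$ matrix $R_{ij}=Q_{ij}-Q_{i0}Q_{0j}/q$, with $1\le i,j\le d$, has norm at most $2d/q$. Hence the matrix with entries $R_{ij}+(2Sd/q)\delta_{bb'}\delta_{ij}$, indexed by $(b,i)$ and $(b',j)$, is positive semidefinite. It is the Gram matrix of some vectors $w_{b,i}$. Let $u$ be a unit vector orthogonal to all of them, and set
\begin{equation}
\gamma_b(\zeta)\coloneqq\sqrt{\frac q{3Sd^2}}\left(\frac{K(0,\zeta)^N}{\sqrt q}\,u+\sum_{i=1}^d\zeta^iw_{b,i}\right).
\end{equation}
Comparing coefficients gives
\begin{equation}\label{eq:gram}
\langle\gamma_b(\zeta)|\gamma_{b'}(\eta)\rangle=\frac q{3Sd^2}\,K(\bar\zeta,\eta)^N+\delta_{bb'}\,\frac2{3d}\sum_{i=1}^d(\bar\zeta\eta)^i.
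\end{equation}
In particular, $\|\gamma_b\|\le1$ on $\overline\D$. All discs have the center $\gamma_b(0)=qu/\sqrt{3Sd^2}$.

For each disc $b$ and type $v$, define
\begin{equation}
\tilde\tau_{b,v}\coloneqq\E_{\zeta\in Z_v}\kb{\gamma_b(\zeta)},\qquad
\tau_{b,v}\coloneqq\tilde\tau_{b,v}+(1-\Tr\tilde\tau_{b,v})\kb{b,v}.
\end{equation}
Here $\zeta$ is uniform on $Z_v$. The vectors $|b,v\rangle$ are orthonormal and orthogonal to all previous vectors. This gives $k_0$ states, and each $\tilde\tau_{b,v}$ has rank at most $d+1$.

\begin{lemma}\label{lem:local}
The states $\tau_{b,v}$ have the following properties.
\begin{enumerate}
\item If $b\ne b'$ and the types $v,v'$ agree in at least $M/4$ coordinates, then
\[
F(\tau_{b,v},\tau_{b',v'})\le\sqrt{d+1}\,e^{-NH}.
\]
\item The family is $(p,\lambda)$-centered with $\lambda=2NH_0+\log\big(3Sd^2(d+1)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
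The vectors $|b,v\rangle$ do not contribute to the fidelity of distinct members of the family. By the rank bound, $F(\tau_{b,v},\tau_{b',v'})^2\le(d+1)\Tr[\tilde\tau_{b,v}\tilde\tau_{b',v'}]$. The last trace is at most $e^{-2NH}$, by \eqref{eq:gram} and Proposition~\ref{prop:kernel}. This proves the first property.

For the second, fix $E\ge0$ and let $\phi_b$ be the function \eqref{eq:phi} for $\gamma_b$. Subharmonicity gives
\begin{equation}\label{eq:submean}
\log\langle u^{\otimes n}|E|u^{\otimes n}\rangle+n\log\frac{q^2}{3Sd^2}\le\E_b\,\E_{\zeta\in\T}\,\phi_b(\zeta),
\end{equation}
where $b$ is uniform. Each set $\{b\}\times Z_v$ has weight $p/k_0$ in this average. For almost every $\zeta\in Z_v$, the vector $\gamma_b(\zeta)$ lies in the support of $\tilde\tau_{b,v}$. The mean of $\langle\gamma_b(\zeta)|\tilde\tau_{b,v}^{-1}|\gamma_b(\zeta)\rangle$ over $Z_v$ is the rank of $\tilde\tau_{b,v}$. By \eqref{eq:domination}, concavity of the logarithm, and $\tilde\tau_{b,v}\le\tau_{b,v}$,
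\[
\E_{\zeta\in Z_v}\phi_b(\zeta)\le\log\Tr[E\tau_{b,v}^{\otimes n}]+n\log(d+1).
\]
The remaining pairs $(b,\zeta)$ have weight $1-p$. Let $\omega_n$ be the mean of $\kb{\gamma_b(\zeta)}^{\otimes n}$ over these pairs. Then $\Tr\omega_n\le1$, and the mean of $\phi_b(\zeta)$ over them is at most $\log\Tr[E\omega_n]$. Substituting these bounds into \eqref{eq:submean} proves \eqref{eq:centered}.
\end{proof}

\subsection{Pairing the two laboratories}

We use as labels the $k_0$ quadruples $x=(x_1,x_2,x_3,x_4)$ of strings in $\mathbb F_2^{M/2}$. Each label is assigned a disc and a type in each laboratory, and $\rho_x$ is the product of the two corresponding states $\tau_{b,v}$:
\begin{equation}\label{eq:table}
\begin{array}{c|cc}
&\text{disc }b&\text{type }v\\\hline
A&(x_3,\ x_4)&(x_1,\ x_2)\\
B&(x_2,\ x_1+x_4)&(x_1+x_3,\ x_3)
\end{array}
\end{equation}
Each row is a bijection from labels to pairs $(b,v)$. Both laboratories therefore hold the whole family of Lemma~\ref{lem:local}, in different orders.

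\begin{lemma}\label{lem:pairing}
For any two distinct labels, there is a laboratory in which their discs differ and their types agree in at least $M/4$ coordinates.
\end{lemma}

\begin{proof}
The two discs together determine the label, so they cannot both coincide. If the discs coincide at $A$, then $x_3=x_3'$. In that case the discs at $B$ differ and the types at $B$ agree in at least $M/2$ coordinates. If the discs coincide at $B$, then $x_2=x_2'$, and the same conclusion holds at $A$.

Suppose that the discs differ in both laboratories. At each of the $M/2$ positions, at least one of the three strings $x_1$, $x_3$, $x_1+x_3$ agrees with its primed counterpart. The total number of agreements of the types at $A$ and at $B$ is thus at least $M/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:local} and~\ref{lem:pairing}, the source \eqref{eq:table} has $\xi_\pair\ge NH-O(\log N)$. Its two local families are $(p,\lambda)$-centered with $\lambda=2NH_0+O(\log N)$.

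Add $k-k_0$ labels whose local states are orthogonal to each other and to all previous states. Then mix every local state with a small amount of the maximally mixed state. The resulting source $\rho$ has full rank, so $\xi(\rho)<\infty$. For small enough noise, continuity of the fidelity preserves the bound $\xi_\pair(\rho)\ge NH-O(\log N)$. Each new local state also dominates $e^{-1}$ times the old one, so the local families on the original $k_0$ labels are $(p,\lambda+1)$-centered.

Lemma~\ref{lem:converse} and Proposition~\ref{prop:kernel} now give
\begin{equation}
\frac{\xi_\SEP(\rho)}{\xi_\pair(\rho)}\le\frac{4(\lambda+1)/p}{NH-O(\log N)}\ \xrightarrow[N\to\infty]{}\ \frac{8H_0}{pH}\le640\,e^{-c_1M}.
\end{equation}
Since $4^M>k/16$ and $c_1/\log4\ge10^{-10}$, the theorem follows by taking $N$ large.
\end{proof}

\begin{remark}
For $k=4^M$, a bound of the same form holds even if the measurement may output a list of $k/2$ labels, and errs only when the true label is missing. Such a measurement has at most $2^k$ outcomes, and each outcome excludes at least half of the labels. So \eqref{eq:sepholder} bounds its exponent by $4(\lambda+1)/p$, which is the quantity estimated above.
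\end{remark}

\section{Asymptotic transformation task}\label{sec:asymp}

We now return to the resource theory. Its error measure \cite{SDGWW21} is the scaled trace distance $D'(\omega,\sigma)\coloneqq\frac12\|\omega-\sigma\|_1/\perr(\sigma)$ between classical--quantum states. Its free operations are the conditional doubly stochastic maps, which apply a quantum instrument and then permute the label depending on the outcome.

For $\cC\in\{\LOCC,\SEP\}$, we call such a map \emph{$\cC$-free} if its instrument belongs to $\cC$. Let $\rho$ and $\sigma$ be sources with the same labels. We define $R_\cC(\rho\mapsto\sigma)$ as the supremum of the rates $R\ge0$ for which there are $\cC$-free maps $\mathcal N_n$ with
\[
D'\big(\mathcal N_n(\rho^{(n)}),\sigma^{(\lfloor nR\rfloor)}\big)\to0.
\]
A source is \emph{held by one laboratory} if its system $B$ is trivial.

\begin{proposition}\label{prop:rates}
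Let $\rho$ and $\sigma$ be product sources with the same labels and $0<\xi(\rho),\xi(\sigma)<\infty$. Then
\begin{equation}
\frac{\xi_\cC(\rho)}{\xi(\sigma)}\le R_\cC(\rho\mapsto\sigma)\le\frac{\xi(\rho)}{\xi(\sigma)}.
\end{equation}
The first inequality is an equality if $\sigma$ is held by one laboratory. Both are equalities if $\rho$ is held by one laboratory.
\end{proposition}

\begin{proof}
Put $m=\lfloor nR\rfloor$. Guess the label with a measurement from $\cC$ whose error is at most $2\perr^\cC(\rho^{(n)})$, and prepare the corresponding product state $\sigma_x^{\otimes m}$. The resulting value of $D'$ is at most $2\perr^\cC(\rho^{(n)})/\perr(\sigma^{(m)})$. By \eqref{eq:Li}, this tends to zero if $R\,\xi(\sigma)<\xi_\cC(\rho)$.

Conversely, suppose that $D'(\mathcal N_n(\rho^{(n)}),\sigma^{(m)})\le1$. Apply the instrument of $\mathcal N_n$, then the optimal measurement for $\sigma^{(m)}$, and undo the permutation on the guess. This measurement on $\rho^{(n)}$ has error at most $2\perr(\sigma^{(m)})$, so $R\,\xi(\sigma)\le\xi(\rho)$. If $\sigma$ is held by one laboratory, the measurement belongs to $\cC$, so $R\,\xi(\sigma)\le\xi_\cC(\rho)$. Finally, $\xi_\cC(\rho)=\xi(\rho)$ if $\rho$ is held by one laboratory.
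\end{proof}

For two sources held by one laboratory, this is the rate formula suggested in \cite{SDGWW21}, and it implies reversibility. Combining it with Theorem~\ref{thm:main} gives the opposite conclusion for two laboratories.

\begin{corollary}[Irreversibility]\label{cor:irrev}
Let $k\ge16$ and let $\rho$ be the product source of Theorem~\ref{thm:main}. Let $\sigma$ be any source with the same labels that is held by one laboratory and has $0<\xi(\sigma)<\infty$, for example a classical one. Then, for $\cC\in\{\LOCC,\SEP\}$,
\begin{equation}
R_\cC(\sigma\mapsto\rho)\,R_\cC(\rho\mapsto\sigma)=\frac{\xi_\cC(\rho)}{\xi(\rho)}\le Ck^{-c}.
\end{equation}
For the source of Proposition~\ref{prop:example} with $d=20$, the same product of rates is less than $0.93$.
\end{corollary}

\section{Summary and open questions}

We have shown that two laboratories can prepare, by classical communication alone, a source whose symmetric distinguishability they can almost not recover. The source consists of product states, and each pair of them is easy for one laboratory to distinguish. In the worst case over product sources with $k$ labels, the recoverable fraction lies between $1/(2k-2)$ and $Ck^{-c}$, both for LOCC and for separable operations.

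Several questions remain. The true power of $k$ is unknown, and it may differ between LOCC and separable measurements. Our explicit example has $400$ labels, and we do not know the smallest number for which a gap occurs. Our main construction gives no control of the local dimension, and it would be useful to know how large the gap can be in a given dimension. Finally, Lemma~\ref{lem:converse} uses the decomposition of effects into products, so it does not apply to measurements with positive partial transpose. We do not know whether those attain the multiple Chernoff bound on all product sources.

\appendix

\section{Proof of Lemma~\ref{lem:disc} --- Approximation by polynomial discs}\label{app:disc}

Let $\kappa$ be a Lipschitz constant of $g$ on $J$. We first discretize the Brownian motion, and then realize each step by a rapidly oscillating polynomial.

\paragraph{Discretization.}
Fix $\varrho>0$ and let $r(w)\coloneqq\min\{\varrho,\frac12\operatorname{dist}(\re w,\partial J)\}$. Put $\tau_0=0$, write $W^j=W_{\tau_j}$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which $|W-W^j|=r(W^j)$. Define $V^j$ by $V^0=0$ and the recursion
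\begin{equation}\label{eq:chain}
(W^{j+1},V^{j+1})=(W^j,V^j)+r(W^j)\,\big(1,g(\re W^j)\big)\,\zeta_{j+1}.
\end{equation}
Here $\zeta_{j+1}$ is uniform on $\T$ and independent of the past.

We have $\tau_j\le\tau$ and $\E\tau<\infty$. So $W^j$ converges, $r(W^j)\to0$, and hence $\tau_j\uparrow\tau$. The It\^o isometry gives
\begin{equation}\label{eq:ito}
\sum_{j\ge0}\E\,r(W^j)^2=2\,\E\tau,\qquad\limsup_{j\to\infty}\E\|V^j-V\|^2\le2\kappa^2\varrho^2\,\E\tau.
\end{equation}

Call a polynomial map $(P_0,P)$ \emph{admissible} if it sends $0$ to $(1,0)$ and $\re P_0(\overline\D)$ lies in the interior of $J$. We claim that for each $j$ there is a sequence of admissible maps whose boundary distributions converge weakly to that of $(W^j,V^j)$, and for which
\begin{equation}\label{eq:claim}
\limsup\cE(P_0,P)\le\kappa^2\varrho^2\sum_{i<j}\E\,r(W^i)^2.
\end{equation}
By \eqref{eq:ito}, the lemma follows from this claim by a diagonal argument, letting $j\to\infty$ and then $\varrho\to0$. For $j=0$ we use the constant map.

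\paragraph{The induction step.}
Let $(P_0,P)$ be admissible and let $\vartheta>0$. Choose a scalar Laurent polynomial $a$ and a $\C^M$-valued Laurent polynomial $b$ such that, on $\T$,
\[
|a-r(P_0)|\le\vartheta,\qquad\|b-g(\re P_0)a\|\le\vartheta.
\]
For a large integer $l$, put $\tilde P_0=P_0+\zeta^la$ and $\tilde P=P+\zeta^lb$. These are polynomials with the required value at $0$. For small $\vartheta$, the definition of $r$ keeps $\re\tilde P_0$ in the interior of $J$ on $\T$. The maximum principle extends this to $\overline\D$, so the new map is admissible.

As $l\to\infty$, the pair $(\zeta,\zeta^l)$ becomes equidistributed on $\T^2$. Up to a displacement of size $O(\vartheta)$, the limiting boundary distribution of $(\tilde P_0,\tilde P)$ is therefore obtained from that of $(P_0,P)$ by one step of \eqref{eq:chain}. This step is continuous with respect to weak convergence.

To estimate $\cE(\tilde P_0,\tilde P)$, write
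\[
\tilde P'-g(\re\tilde P_0)\tilde P_0'=\big[P'-g(\re\tilde P_0)P_0'\big]+\big[(\zeta^lb)'-g(\re\tilde P_0)(\zeta^la)'\big].
\]
We work in the $L^2$ space of the measure $\frac2\pi\log(1/|\zeta|)\,dA$. The first bracket converges in norm to $P'-g(\re P_0)P_0'$, by bounded convergence. The second tends to zero locally uniformly in $\D$, and for $|\zeta|\ge1/2$ it equals
\[
l\zeta^{l-1}\big[b-g(\re\tilde P_0)a+O(1/l)\big].
\]
Since $|\tilde P_0-P_0|\le|a|$, we have
\[
\|b-g(\re\tilde P_0)a\|\le\|b-g(\re P_0)a\|+\kappa|a|^2.
\]
The right-hand side is continuous for $1/2\le|\zeta|\le1$, does not depend on $l$, and is at most $\kappa\varrho\,r(P_0)+O(\vartheta)$ on $\T$. The probability measures $\frac2\pi l^2|\zeta|^{2l-2}\log(1/|\zeta|)\,dA$ converge weakly to normalized arc length on $\T$. The squared norm of the second bracket is thus asymptotically at most $\kappa^2\varrho^2\int_\T r(P_0)^2+O(\vartheta)$.

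The second bracket is bounded in norm and tends to zero locally uniformly, so it tends to zero weakly. The cross term between the two brackets therefore vanishes in the limit, and
\[
\limsup_{l\to\infty}\cE(\tilde P_0,\tilde P)\le\cE(P_0,P)+\kappa^2\varrho^2\int_\T r(P_0)^2+O(\vartheta).
\]
Apply this to each member of the sequence for step $j$, with $\vartheta\to0$ and $l\to\infty$ sufficiently fast. Since $r$ is bounded and continuous, $\int_\T r(P_0)^2\to\E\,r(W^j)^2$ along that sequence. This proves \eqref{eq:claim} for $j+1$. \qed

\begin{thebibliography}{SDGWW21}

\bibitem[ACM+07]{ACM07} K.~M.~R. Audenaert, J.~Calsamiglia, R.~Mu\~noz-Tapia, E.~Bagan, Ll.~Masanes, A.~Ac\'in, and F.~Verstraete. Discriminating states: The quantum Chernoff bound. \emph{Physical Review Letters}, 98:160501, 2007.

\bibitem[AM14]{AM14} K.~M.~R. Audenaert and M.~Mosonyi. Upper bounds on the error probabilities and asymptotic error exponents in quantum multiple state discrimination. \emph{Journal of Mathematical Physics}, 55:102201, 2014. arXiv:1401.7658.

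\bibitem[BDF+99]{BDF99} C.~H. Bennett, D.~P. DiVincenzo, C.~A. Fuchs, T.~Mor, E.~Rains, P.~W. Shor, J.~A. Smolin, and W.~K. Wootters. Quantum nonlocality without entanglement. \emph{Physical Review A}, 59:1070--1091, 1999.

\bibitem[BS92]{BS92} S.~Bu and W.~Schachermayer. Approximation of Jensen measures by image measures under holomorphic functions and applications. \emph{Transactions of the American Mathematical Society}, 331:585--608, 1992.

\bibitem[Bur84]{Bur84} D.~L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Annals of Probability}, 12:647--702, 1984.

\bibitem[CL26]{CL26} H.-C. Cheng and P.-C. Liu. Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics. 2026. arXiv:2606.06246.

\bibitem[CVMB10]{CVMB10} J.~Calsamiglia, J.~I. de~Vicente, R.~Mu\~noz-Tapia, and E.~Bagan. Local discrimination of mixed states. \emph{Physical Review Letters}, 105:080504, 2010. arXiv:1004.5522.

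\bibitem[CWY20]{CWY20} H.-C. Cheng, A.~Winter, and N.~Yu. Discrimination of quantum states under locality constraints in the many-copy setting. 2020. arXiv:2011.13063.

\bibitem[Dem92]{Dem92} J.-P. Demailly. Regularization of closed positive currents and intersection theory. \emph{Journal of Algebraic Geometry}, 1:361--409, 1992.

\bibitem[FC95]{FC95} C.~A. Fuchs and C.~M. Caves. Mathematical techniques for quantum communication theory. \emph{Open Systems and Information Dynamics}, 3:345--356, 1995.

\bibitem[Li16]{Li16} K.~Li. Discriminating quantum states: The multiple Chernoff distance. \emph{Annals of Statistics}, 44:1661--1679, 2016. arXiv:1508.06624.

\bibitem[LWZ26]{LWZ26} M.-S. Li, Y.-L. Wang, and Z.-J. Zheng. Power and limits of collective local measurements in multicopy state discrimination. 2026. arXiv:2609.07233.

\bibitem[MSW22]{MSW22} M.~Mosonyi, Zs.~Szil\'agyi, and M.~Weiner. On the error exponents of binary state discrimination with composite hypotheses. \emph{IEEE Transactions on Information Theory}, 68:1032--1067, 2022.

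\bibitem[MW09]{MW09} W.~Matthews and A.~Winter. On the Chernoff distance for asymptotic LOCC discrimination of bipartite quantum states. \emph{Communications in Mathematical Physics}, 285:161--174, 2009. arXiv:0710.4113.

\bibitem[NS09]{NS09} M.~Nussbaum and A.~Szko\l{}a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Annals of Statistics}, 37:1040--1057, 2009.

\bibitem[NS11]{NS11} M.~Nussbaum and A.~Szko\l{}a. An asymptotic error bound for testing multiple quantum hypotheses. \emph{Annals of Statistics}, 39:3211--3233, 2011. arXiv:1112.1529.

\bibitem[OT87]{OT87} T.~Ohsawa and K.~Takegoshi. On the extension of $L^2$ holomorphic functions. \emph{Mathematische Zeitschrift}, 195:197--204, 1987.

\bibitem[SDGWW21]{SDGWW21} R.~Salzmann, N.~Datta, G.~Gour, X.~Wang, and M.~M. Wilde. Symmetric distinguishability as a quantum resource. \emph{New Journal of Physics}, 23:083016, 2021. arXiv:2102.12512.

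\end{thebibliography}

\end{document}
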